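# Size Bounds for Test Sets That Are Unpredictable under Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Maximization (InfoMax) predicts a variable $Y$ with $n$ states by repeatedly carrying out the most informative available binary test. It is known to be efficient whenever the test set is $\delta$-unpredictable, meaning that some test is always true with conditional probability within $\delta$ of one half. We ask how many tests are needed to guarantee this before the prior is known. We show that the smallest set containing such a test for every distribution with collision probability at most $c_0\delta$ has size $\delta^{-3/2}\log n$, up to a factor $O(\log(1/\delta))$ in either direction. Here $c_0$ is an absolute constant, and no set works if $c_0$ is large. The upper bound improves the $\delta^{-2}\log n$ bound for one-bit somewhere extractors. The lower bound improves the known $\delta^{-1}\log n$. We then construct a fixed set of $O(\log^{7/4}n\,\log\log n)$ tests, each usable once, for any fixed noise level $\alpha$ and confidence $\gamma$. Under every prior, InfoMax uses at most $\big(H(Y)+O(\log\frac1{1-\gamma})\big)/(1-h(\alpha))$ of these tests on average. Independent random tests need $\Omega(\log^2 n)$ members for the same guarantee, even without noise.

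## 1. Introduction

In active testing, an unknown state $Y$ is predicted from tests that are chosen one at a time. The usual selection rule is InfoMax, which takes the test that has the largest mutual information with $Y$ given the history. If every binary function of $Y$ is available, this rule is nearly optimal. Real test sets are far smaller than the $2^n$ functions on $n$ states, and yet the rule often loses very little.

Chattopadhyay et al. (2024) explain this through $\delta$-unpredictability. If some test always splits the posterior to within $\delta$, InfoMax needs at most $H(Y)/h(\frac12+\delta)$ tests on average. This hypothesis concerns every posterior that a run can reach, so it depends on the prior. The authors name two resulting limitations: $\delta$ is not known in advance, and their bound for noisy tests does not display the cost of the confidence level.

We study when unpredictability can be guaranteed by the test set alone. *How many tests must be available so that every sufficiently spread-out distribution is nearly bisected by one of them?*

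Results on randomness extraction suggest two candidate answers. Independent random tests require about $\delta^{-2}\log n$, and the known lower bound for arbitrary tests is $\delta^{-1}\log n$. We show that the exponent is $3/2$. Our contributions are as follows.

- We construct $O(\delta^{-3/2}\log(1/\delta)\log n)$ tests that include a $\delta$-balanced test for every distribution with collision probability at most $c_0\delta$ (Theorem 4.1).
- We prove that every set with this property has $\Omega(\delta^{-3/2}\log n/\log(1/\delta))$ members (Theorem 4.2).
- We give a polylogarithmic set of noisy, non-repeatable tests with which InfoMax works at channel capacity under every prior, up to an additive term that is explicit in the confidence level (Theorem 5.1). Independent random tests cannot do this with as few members (Proposition 5.2).

## 2. Related Work

**Oracle tests.** Bounds that assume approximately bisecting tests go back to Garey & Graham (1974) and Loveland (1985). Chattopadhyay et al. (2024) obtained the tight entropy bound under that assumption.

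Dagan et al. (2017) asked how small a test set can be if it must serve every prior, and Filmus & Mehalel (2021) continued this study. Dagan et al. showed that identifying $Y$ exactly with $H(Y)+r$ tests on average requires at least $rn^{1/r}/e$ available tests. We stop at a posterior confidence $\gamma<1$, which permits exponentially smaller sets.

**Extractors and splitting systems.** A set containing a $\delta$-balanced test for every distribution with $\max_y p(y)\le\gamma$ is a one-bit *somewhere extractor*. A *strong* extractor must be balanced on average over its tests. It needs $\Theta(\delta^{-2}\log(\gamma n))$ tests and $\gamma=O(\delta^2)$ (Radhakrishnan & Ta-Shma, 2000).

The closest earlier work is Aggarwal et al. (2020). They proved the lower bound $\Omega(\delta^{-1}\log(\gamma n))$ for somewhere extractors and matched it for sources of nearly full entropy. They thereby showed that random functions are suboptimal in that regime. Posteriors in active testing lose almost all their entropy, so we need the opposite regime.

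The exponent $3/2$ also occurs in the random construction of splitting systems, which bisect all sets of one fixed size (Stinson, 2002). See Chung et al. (2026) for lower bounds on those. Our sets must handle arbitrary weights and supports.

**Noisy tests.** Jedynak et al. (2012) analyzed InfoMax when exactly bisecting noisy tests are always available. Chen et al. (2015) compared its information gain under persistent noise with that of the best policy. Chattopadhyay et al. (2024) bounded its expected length by $H(Y)/(h(\frac12+\delta)-h(\alpha))$, assuming that the noisy outcomes are $\delta$-unpredictable.

## 3. Problem Setting and Preliminaries

Let $Y$ take values in a set $\mathcal Y$ of size $n\ge2$. Entropies and $\log$ are in base 2. The binary entropy function satisfies

$$1-4x^2\le h(\tfrac12+x)\le 1-2x^2. \tag{1}$$

A test is a function $T:\mathcal Y\to\{0,1\}$. Test sets are counted with multiplicity, and each member may be carried out once. Its outcome is $T(Y)\oplus N_T$, where the bits $N_T$ are Bernoulli($\alpha$), independent of each other and of $Y$, with $\alpha<\frac12$. The *oracle case* is $\alpha=0$.

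For a distribution $p$ on $\mathcal Y$, define the bias of a test and the collision probability by

$$\operatorname{bias}_p(T)=\big|p(T=1)-\tfrac12\big|,\qquad \operatorname{col}(p)=\sum_y p(y)^2\le\max_y p(y).$$

**Information maximization.** If the posterior is $p$, an unused test with bias $b$ has information gain

$$h\big(\tfrac12+(1-2\alpha)b\big)-h(\alpha). \tag{2}$$

InfoMax therefore selects an unused test of least bias, with ties broken arbitrarily. It stops when the posterior mode has probability at least $\gamma$, or when no tests remain.

**Universal sets of tests.** In the oracle case, Chattopadhyay et al. call a set $(\delta,\gamma)$-unpredictable if a test of bias at most $\delta$ exists at every iteration before InfoMax stops. We use a version that does not refer to a prior.

**Definition 3.1.** A test set is *$(\delta,\gamma)$-universal* if, for every $p$ with $\operatorname{col}(p)\le\gamma$, it contains a test $T$ with $\operatorname{bias}_p(T)\le\delta$. Let $M(n,\delta,\gamma)$ be the least size of such a set.

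Since $\operatorname{col}(p)\le\max_y p(y)$, a $(\delta,\gamma)$-universal set is $(\delta,\gamma)$-unpredictable under every prior.

Universality requires $\gamma=O(\delta)$ for large $n$. Indeed, the uniform distribution on an odd number $k$ of states has collision probability $1/k$, and every test has bias at least $1/(2k)$. Thus $\gamma=\Theta(\delta)$ is the strongest requirement that can be met.

## 4. Size Bounds for Oracle Tests

### 4.1. A small universal set of tests

**Theorem 4.1.** *There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. For every $n\ge2$ and $\delta\in(0,\frac12]$, there is a set of at most*

$$C\,\delta^{-3/2}\log(2/\delta)\,\log n$$

*tests such that, for every $p$ with $\operatorname{col}(p)\le c_0\delta$, at least $\delta^{-1}\log n$ of them have bias at most $\delta$.*

The proof is in Appendix A.1. The following heuristic explains the exponent.

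A prior has $\log n$ bits of entropy that it can give up in order to unbalance tests. Unbalancing one independent random test costs about $\delta^2$ bits. Now take a group of $\delta^{-1/2}$ tests whose probabilities sweep an interval of length $\sqrt\delta$ in steps of $\delta$. To defeat the group, the prior must move the whole interval or open a gap in it. Either costs about $\delta$ bits, which is $\delta^{3/2}$ per test.

Sweeping through one half is a familiar idea. It underlies balanced comparison queries and the high-entropy construction of Aggarwal et al. (2020). Our construction uses short sweeps, and builds them from random subset sums so that heavy states cannot create gaps.

### 4.2. Comparison with previous bounds

Suppose that $n\ge\delta^{-3}$, and consider the distributions with $\max_y p(y)\le c\delta^2$ for a small constant $c$. To our knowledge, the best upper bound for splitting all of them was the strong-extractor bound $O(\delta^{-2}\log n)$. The best lower bound was $\Omega(\delta^{-1}\log n)$.

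Theorem 4.1 saves a factor $\delta^{-1/2}/\log(1/\delta)$ over this upper bound. It also covers a much larger class of distributions, since it permits collision probability of order $\delta$.

### 4.3. Can the exponent be improved?

It cannot be improved for universal sets, however the tests are constructed.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, if $0<\gamma\le\delta\le\frac1{16}$ and $n\ge\max\{4/\gamma^2,\ e^{40\delta/\gamma}\}$, then*

$$M(n,\delta,\gamma)\ \ge\ c\,\frac\gamma\delta\cdot\frac{\delta^{-3/2}\log n}{\log(1/\delta)}.$$

Combining the two theorems, for $\delta\le\frac1{16}$ and $n$ at least a large constant times $\delta^{-2}$,

$$\Omega\!\left(\frac{\delta^{-3/2}\log n}{\log(1/\delta)}\right)\ \le\ M(n,\delta,c_0\delta)\ \le\ O\!\left(\delta^{-3/2}\log(1/\delta)\log n\right).$$

The proof, in Appendix A.2, starts from parity. No test bisects a sample of an odd number $k\approx1/\delta$ of states. A single sample is too concentrated to be a counterexample, so we average over samples. We first tilt their law so that the imbalances do not cancel. This costs only $O(\log k/\sqrt k)$ in relative entropy per test, and the cost is shared among the $k$ sampled states.

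## 5. Performance Bounds for Noisy Tests

Near termination the posterior is concentrated, and no test set can keep bisecting it. We therefore combine the sets of Theorem 4.1 over all scales. The total loss from the late iterations can then be bounded independently of $n$.

**Theorem 5.1.** *Let $n\ge2$, $\alpha\in[0,\frac12)$ and $\gamma\in[\frac12,1)$, and put $\Lambda=\log\frac n{1-\gamma}$. There is a set of at most $C\Lambda^{7/4}\log(2\Lambda)/(1-h(\alpha))$ tests such that, under every prior, the number $\tau$ of tests carried out by InfoMax satisfies*

$$\mathbb E[\tau]\ \le\ \frac{H(Y)+C\log\frac1{1-\gamma}}{1-h(\alpha)}.$$

*Here $C$ is an absolute constant. The probability of exhausting the tests without reaching confidence $\gamma$ is at most $((1-\gamma)/n)^3$, and it is zero if $\alpha=0$.*

The proof is in Appendix A.3.

**Interpretation.** The denominator is the full channel capacity. Consider any strategy that reaches confidence $\gamma$, even one that may repeat any of the $2^n$ tests. By Fano's inequality, its expected length is at least

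$$\frac{H(Y)-h(\gamma)-(1-\gamma)\log n}{1-h(\alpha)}.$$

For fixed $\alpha$ and $1-\gamma=1/\log n$, InfoMax with our set is therefore within $O(\log\log n)$ tests of every such strategy.

**Comparison with random tests.** Take $\alpha=0$, $\gamma=\frac23$, and a prior that is uniform on a set $A\subseteq\mathcal Y$. Every posterior is then uniform on its support, so InfoMax identifies $Y$ exactly. Hence one set of $O(\log^{7/4}n\,\log\log n)$ tests searches every $A$ with $\log|A|+O(1)$ tests on average. Random sets of that size do not.

**Proposition 5.2.** *Let $\log n\le m\le\log^2n$, and let all values of $m$ oracle tests be independent fair bits. With probability tending to one as $n\to\infty$, there is a set $A\subseteq\mathcal Y$ such that every strategy that identifies a uniform element of $A$ uses at least $\log|A|+\Omega(\log^2n/m)$ tests on average.*

The proof is in Appendix A.4.

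## Limitations

- The two bounds on $M$ differ by a factor $O(\log^2(1/\delta))$.
- Theorem 4.2 uses the collision condition. If only distributions with $\max_y p(y)\le c_0\delta$ must be split, Theorem 4.1 still applies, but we have not improved the lower bound of Aggarwal et al.
- We do not show that the exponent $7/4$ in Theorem 5.1 is optimal.
- Our test sets are designed by a probabilistic argument with large constants. The results do not certify a given set of natural attributes.

## A. Appendix

### A.1. Proof of Theorem 4.1

For $x\in[0,\infty)^d$ and $A\subseteq[d]$, write $x(A)=\sum_{i\in A}x_i$ and $X=x([d])$. Call an entry *heavy* if it exceeds 2, and *light* otherwise. Call $x$ *admissible* if $0<X\le d$ and its heavy entries sum to at most $X/20$.

**Lemma A.1.** *Order $[d]$ uniformly at random, and let $A$ be a prefix whose length is independent and uniform on $\{0,\dots,d\}$. If $x$ is admissible and $0\le a\le 3X/4$, then*

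$$\mathbb P\big(|x(A)-a|\le1\big)\ge\frac1{2(d+1)}.$$

*Proof.* Let $V_s$ be the sum of the first $s$ entries. There is a unique $s<d$ with $V_s\le a<V_{s+1}$. Call the entry in position $s+1$ the crossing entry.

Fix a heavy index $i$ and put $J=(a-x_i,a]$. The probability that $i$ is the crossing entry is at most

$$\theta=\sum_{s<d}\frac{\mathbb P(V_s\in J)}{d-s}.$$

Let $W$ be the sum of the light entries added at steps that start in $J$. These steps traverse disjoint subintervals of $(a-x_i,a+2]$, so $W\le x_i+2\le2x_i$.

Whenever $V_s\in J$, the unused light entries sum to at least $\frac{19}{20}X-\frac34X=X/5$. The next entry is uniform among the $d-s$ unused ones. Hence $\mathbb EW\ge\theta X/5$, and $\theta\le10x_i/X$.

Summing over heavy $i$ shows that the crossing entry is light with probability at least $\frac12$. In that case one of the two adjacent prefix sums is within 1 of $a$. ∎

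Call a family $\mathcal F$ of subsets of $[d]$ *dense for $x$* if every $a\in[0,3X/4]$ is within 4 of $x(A)$ for some $A\in\mathcal F$.

**Lemma A.2.** *For $d\ge4$ there are families $\mathcal F_1,\dots,\mathcal F_d$, each with $L=\lceil82(d+1)\ln d\rceil$ members, such that for every admissible $x$ at least $7d/8$ of them are dense for $x$.*

*Proof.* Draw all members independently as in Lemma A.1. Partition the orthant into half-open cubes of side $1/d$. At most $(d^2+1)^d\le d^{3d}$ cubes contain an admissible vector. Choose an admissible representative $x'$ in each, with total $X'$.

Say that a family fails for $x'$ if some integer in $[0,3X'/4]$ is farther than 1 from all its sums $x'(A)$. There are at most $d$ such integers. A family therefore fails with probability at most $d\,e^{-L/(2d+2)}\le d^{-40}$. More than $d/8$ families fail with probability at most $2^dd^{-5d}$. By a union bound, there is a choice for which this happens for no representative.

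If $x$ is admissible and lies in the cube of $x'$, then $\|x-x'\|_1\le1$. Every $a\in[0,3X/4]$ is thus within 2 of an integer in $[0,3X'/4]$. A family that does not fail for $x'$ has a member $A$ with $|x(A)-a|\le2+1+1$. ∎

We now fix

$$\varepsilon=10^{-4},\quad q=\lceil\varepsilon^{-2}\delta^{-1/2}\rceil,\quad K=q^2,\quad d=q/\varepsilon,\quad r=\lceil\varepsilon^{-2}\ln n\rceil,\quad c_0=\varepsilon^5/4.$$

Then $4/K\le\delta$ and $c_0\delta\le\varepsilon/K$. It suffices to treat all $p$ with $\operatorname{col}(p)\le\varepsilon/K$. We may assume $n\ge K$, since otherwise there is no such $p$.

Consider maps $f_1,\dots,f_r:\mathcal Y\to[q]\times[d]$. For $(s,g)\in[r]\times[q]$, define a block of states and a vector of rescaled masses by

$$\mathcal Y_{s,g}=f_s^{-1}(\{g\}\times[d]),\qquad x^{s,g}_i=K\,p\big(f_s^{-1}(g,i)\big).$$

**Lemma A.3.** *The maps can be chosen so that, for every $p$ with $\operatorname{col}(p)\le\varepsilon/K$, at least $\frac78$ of the vectors $x^{s,g}$ are admissible and have total at least $0.99q$.*

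*Proof.* For nonnegative weights $w$ on $\mathcal Y$, put

$$\Psi(w)=\frac1r\sum_{s,g}\psi_{s,g}(w),\qquad \psi_{s,g}(w)=\min\Big\{q,\ \sum_i\min\big\{1,\,w(f_s^{-1}(g,i))\big\}\Big\}.$$

The function $\Psi$ is concave, nondecreasing and 1-Lipschitz in $\ell_1$.

Choose all values $f_s(y)$ independently and uniformly. Fix a set $E$ of $K$ states, and let $N_{s,g}=|E\cap\mathcal Y_{s,g}|$. For each $s$,

$$\sum_g\psi_{s,g}(1_E)\ge K-\sum_g(N_{s,g}-q)_+-\#\{\text{pairs in }E\text{ that collide under }f_s\}.$$

Each $N_{s,g}$ has mean $q$ and variance at most $q$. The two subtracted terms thus have expectations at most $q^{3/2}\le\varepsilon K$ and $K^2/(2qd)\le\varepsilon K$. Hence $\mathbb E\Psi(1_E)\ge(1-2\varepsilon)K$.

Changing one of the $rK$ values $f_s(y)$ with $y\in E$ changes $\Psi(1_E)$ by at most $1/r$. The bounded differences inequality (McDiarmid, 1989) gives

$$\mathbb P\big(\Psi(1_E)<(1-3\varepsilon)K\big)\le e^{-2\varepsilon^2rK}\le n^{-2K}.$$

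There are at most $n^K$ sets $E$, so we can fix maps for which none of these events occurs. By the Lipschitz property, $\Psi(1_E)\ge|E|-3\varepsilon K$ whenever $|E|\le K$.

Now let $\operatorname{col}(p)\le\varepsilon/K$ and $w=\min\{Kp,1\}$. States with $p(y)>1/K$ have total probability at most $K\operatorname{col}(p)\le\varepsilon$. The total weight of $w$ therefore lies in $[(1-\varepsilon)K,K]$. Since $0\le w\le1$, it is a convex combination of indicators of sets of size at most $K$. Monotonicity and concavity give

$$\Psi(Kp)\ge\Psi(w)\ge(1-4\varepsilon)K.$$

Write $x=x^{s,g}$ and $\psi=\psi_{s,g}(Kp)$. Over the pairs $(s,g)$, the average of $X$ is $q$ and the average of $\psi$ is at least $(1-4\varepsilon)q$. Both $q-\psi$ and $X-\psi$ are nonnegative, and their sum has average at most $8\varepsilon q$. By Markov's inequality, this sum is at most $64\varepsilon q<q/100$ for at least $\frac78$ of the pairs.

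For those pairs, $|X-q|\le q/100$ and $\sum_i(x_i-1)_+\le X-\psi\le q/100$. A heavy entry satisfies $x_i\le2(x_i-1)$, so the heavy entries sum to at most $q/50\le X/20$. Also $0<X\le d$. ∎

Fix these maps. For each triple $t=(s,g,j)\in[r]\times[q]\times[d]$, we assign signs $\xi_t(y)\in\{\pm1\}$ to the states outside $\mathcal Y_{s,g}$, and put

$$Z_t(p)=\sum_{y\notin\mathcal Y_{s,g}}\xi_t(y)\,p(y).$$

**Lemma A.4.** *The signs can be chosen so that, for every $p$ with $\operatorname{col}(p)\le\varepsilon/K$, at least $\frac78$ of the triples satisfy $|KZ_t(p)/2|\le q/5$.*

*Proof.* We use Maurey's sampling argument (Pisier, 1980–81). Let $k=K/\varepsilon$, so that there are $rqd=rk$ triples. Choose all signs independently and uniformly.

For a fixed distribution $\hat p$, the variables $Z_t(\hat p)$ are independent and sub-Gaussian with variance proxy $\operatorname{col}(\hat p)$. Hence $\mathbb E\exp\big(Z_t(\hat p)^2/(4\operatorname{col}(\hat p))\big)\le\sqrt2$. By Markov's inequality, the bound

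$$\operatorname{avg}_t Z_t(\hat p)^2\le4\operatorname{col}(\hat p)$$

fails with probability at most $(\sqrt2/e)^{rk}<n^{-k}$. Fix signs for which it holds for the empirical distribution of every sequence of $k$ states.

Now let $\hat p$ be the empirical distribution of $k$ independent samples from $p$. Jensen's inequality gives

$$\operatorname{avg}_t Z_t(p)^2\le4\,\mathbb E\operatorname{col}(\hat p)\le4\big(\operatorname{col}(p)+1/k\big)\le8\varepsilon/K.$$

So $(KZ_t(p)/2)^2$ has average at most $2\varepsilon q^2$. It exceeds $q^2/25$ for at most a fraction $50\varepsilon<\frac18$ of the triples. ∎

*Proof of the theorem.* For each triple $t=(s,g,j)$ and each $A\in\mathcal F_j$, define the test

$$T_{t,A}(y)=\begin{cases}1\{\xi_t(y)=+1\}&\text{if }y\notin\mathcal Y_{s,g},\\ 1\{i\in A\}&\text{if }f_s(y)=(g,i).\end{cases}$$

There are $rqdL=O(\delta^{-3/2}\log(2/\delta)\log n)$ tests. With $x=x^{s,g}$,

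$$K\big(p(T_{t,A}=1)-\tfrac12\big)=x(A)-a_t,\qquad\text{where } a_t=\frac X2-\frac{KZ_t(p)}2 .$$

Let $\operatorname{col}(p)\le\varepsilon/K$. By Lemmas A.2–A.4, at least $\frac58$ of the triples satisfy all of the following:

- $x$ is admissible and $X\ge0.99q$;
- $\mathcal F_j$ is dense for $x$;
- $|KZ_t(p)/2|\le q/5\le X/4$.

For such a triple $a_t\in[X/4,3X/4]$, so some $T_{t,A}$ has bias at most $4/K\le\delta$. This gives at least $\frac58rqd\ge\delta^{-1}\log n$ such tests. ∎

### A.2. Proof of Theorem 4.2

The next lemma chooses signs by maximization, an idea due to Bang (1951) that Nazarov (1997) extended to nonlinear functionals. We also maximize over a scale for each variable. This makes variables that are rarely small cheap to handle.

**Lemma A.5.** *Let $S_1,\dots,S_m$ be real random variables on a finite probability space with law $P$, and suppose that $|S_j|\ge1$ everywhere. Put $\mu=\sum_j\mathbb E_P[1/|S_j|]$. Then there is a probability measure $Q\le2e^{200\mu}P$ such that $|\mathbb E_QS_j|>\frac34$ for every $j$.*

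*Proof.* The event $G=\{\sum_j1/|S_j|\le2\mu\}$ has probability at least $\frac12$. For $\sigma\in\{\pm1\}$, $\rho\in[0,2]$ and $x\ne0$, define

$$\ell_\sigma(x)=2|x|-\sigma x,\qquad v_{\sigma,\rho}(x)=100\big(2\rho-\rho^2\ell_\sigma(x)\big).$$

Maximizing the quadratic in $\rho$ shows that $v_{\sigma,\rho}(x)\le100/\ell_\sigma(x)\le100/|x|$.

By compactness, we can choose $(\sigma_j,\rho_j)_{j\le m}$ to maximize

$$Z=\mathbb E_P\Big[1_G\exp\sum_jv_{\sigma_j,\rho_j}(S_j)\Big].$$

Setting all $\rho_j=0$ shows that $Z\ge\frac12$. Let $Q$ have density $Z^{-1}1_G\exp\sum_jv_{\sigma_j,\rho_j}(S_j)$ with respect to $P$. This density is at most $2e^{200\mu}$.

Fix $j$, and write $\rho=\rho_j$ and $V=\sigma_jS_j$. Let $a=\mathbb E_QV$ and $b=\mathbb E_QV_-$, where $V_-=\max\{-V,0\}$. Then

$$a+2b=\mathbb E_Q|V|\ge1,\qquad a+4b=\mathbb E_Q\,\ell_{\sigma_j}(S_j)\ge1.$$

*Varying the scale.* We have $\partial\ln Z/\partial\rho_j=200\big(1-\rho(a+4b)\big)$. This is positive if $\rho=0$ and negative if $\rho=2$. The maximizing $\rho$ is therefore interior, and $\rho=1/(a+4b)$.

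*Reversing the sign.* Replacing $\sigma_j$ by $-\sigma_j$ multiplies the integrand by $e^{-200\rho^2V}$. By maximality, $\mathbb E_Qe^{-200\rho^2V}\le1$. Since $e^{-z}\ge1-z+\frac12(z_-)^2$ for all real $z$, it follows that

$$a\ \ge\ 100\rho^2\,\mathbb E_Q[V_-^2]\ \ge\ \frac{100\,b^2}{(a+4b)^2}.$$

Suppose that $a\le\frac34$. Then $b\ge\frac18\ge a/6$, so $0<a+4b\le10b$. The last display gives $a\ge1$, which is a contradiction. ∎

*Proof of the theorem.* Let $T_1,\dots,T_m$ be $(\delta,\gamma)$-universal. Choose an odd integer $k\in[\frac1{4\delta},\frac3{8\delta}]$, which exists because this interval has length at least 2. Let $U$ be uniform on $\mathcal Y$. On $\mathcal Y^k$, define

$$S_j=\sum_{i=1}^k\big(2T_j(y_i)-1\big).$$

Each $S_j$ is odd, so $|S_j|\ge1$.

*Step 1: the sums are rarely small.* By Stirling's formula, a binomial variable with $k$ trials and any success probability equals $s\in\{1,\dots,k-1\}$ with probability at most

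$$\binom ks\Big(\frac sk\Big)^s\Big(1-\frac sk\Big)^{k-s}\le\sqrt{\frac k{2\pi s(k-s)}}.$$

Hence $U^k(S_j=x)\le k^{-1/2}$ for $|x|\le k/2$. Summing over odd $x$ gives

$$\mathbb E_{U^k}\frac1{|S_j|}\le\frac2k+\frac2{\sqrt k}\Big(1+\frac12\ln k\Big)\le\frac{4+\ln k}{\sqrt k}.$$

*Step 2: a distribution that no test splits.* Let $P$ be $U^k$ conditioned on the $k$ states being distinct. Since $n\ge k^2$, we have $P\le2U^k$. Lemma A.5 applies with $\mu\le2m(4+\ln k)/\sqrt k$ and gives a measure $Q$.

Let $p$ be the average of the $k$ marginals $Q_1,\dots,Q_k$ of $Q$. Distinctness gives $p(y)\le1/k$ for all $y$. For every $j$,

$$\operatorname{bias}_p(T_j)=\frac{|\mathbb E_QS_j|}{2k}>\frac3{8k}\ge\delta .$$

Universality therefore forces $\operatorname{col}(p)>\gamma$.

*Step 3: comparing relative entropies.* Let $D$ denote relative entropy in nats. It is convex, and it is superadditive when the reference measure is a product. Thus

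$$k\,D(p\|U)\le\sum_iD(Q_i\|U)\le D(Q\|U^k)\le\ln4+\frac{400\,m(4+\ln k)}{\sqrt k}. \tag{3}$$

Let $E=\{y:p(y)>n^{-1/2}\}$, so that $U(E)\le n^{-1/2}$. We have $\gamma<\operatorname{col}(p)\le p(E)/k+n^{-1/2}$ and $n^{-1/2}\le\gamma/2$. Hence $p(E)>k\gamma/2\ge\gamma/(8\delta)$. Data processing with the indicator of $E$ gives

$$D(p\|U)\ge p(E)\ln\frac1{U(E)}-\ln2\ge\frac{\gamma\ln n}{16\delta}-\ln2. \tag{4}$$

Since $k\ge4$ and $\gamma\ln n\ge40\delta$, we have $\ln2+(\ln4)/k\le\gamma\ln n/(32\delta)$. Combining (3) and (4),

$$m\ \ge\ \frac{\gamma\ln n}{32\delta}\cdot\frac{k^{3/2}}{400(4+\ln k)}.$$

As $k=\Theta(1/\delta)$, this is the stated bound. ∎

### A.3. Proof of Theorem 5.1

Put $\eta=1-\gamma$, $\lambda=1-2\alpha$ and $\kappa=1-h(\alpha)$. By (1), $\lambda^2/2\le\kappa\le\lambda^2$. Let

$$\delta=\frac1{4\sqrt\Lambda},\qquad B=\lceil\Lambda^{3/2}/\kappa\rceil .$$

The constants $C_1,C_2,C_3$ below are absolute.

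**The test set.** It has two parts.

1. For each $i\ge0$ with $\delta_i=2^i\delta\le\frac12$, apply Theorem 4.1 with parameter $\delta_i$ to a set of $\lceil n/\eta\rceil$ states that contains $\mathcal Y$. Restrict the tests to $\mathcal Y$, and take $2^i\lceil1/\kappa\rceil$ copies of each. Whenever $\operatorname{col}(p)\le c_0\delta_i$, at least $4\Lambda^{3/2}/\kappa\ge B$ of these tests have bias at most $\delta_i$.
2. Take $32B$ tests such that any two states differ on at least $8B$ of them. By Hoeffding's inequality, random tests fail this condition with probability at most $n^2e^{-4B}<1$.

The sizes in the first part are bounded by a geometric series with ratio $2^{-1/2}$. The total size is therefore $m=O(\Lambda^{7/4}\log(2\Lambda)/\kappa)$.

**One iteration.** Suppose that fewer than $B$ tests have been used, and that the posterior $p$ has mode probability $u<\gamma$. Let $b$ be the bias of the selected test $T$. We claim that, with $C_1=2/c_0$,

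$$b\le\max\{\delta,\,C_1u\}\qquad\text{and}\qquad\tfrac12-b\ge\frac{1-u}{10}. \tag{5}$$

For the first inequality, take the least $i$ with $c_0\delta_i\ge u$. Since $\operatorname{col}(p)\le u$, some unused test has bias at most $\delta_i\le\max\{\delta,C_1u\}$. If there is no such $i$, then $C_1u>\frac12$ and the inequality is trivial.

For the second, note that two independent samples from $p$ are distinct with probability at least $1-u$. Distinct states differ on at least $7B$ of the at most $32B$ unused tests in the second part. One of these tests therefore has a success probability $\pi$ with $2\pi(1-\pi)\ge\frac7{32}(1-u)$. So $\min\{\pi,1-\pi\}\ge(1-u)/10$, and InfoMax selects a test that is at least as balanced.

By (1), (2) and (5), the expected decrease in posterior entropy is at least

$$\kappa-4\lambda^2b^2\ \ge\ \kappa\big(1-8\delta^2-8C_1^2u^2\big). \tag{6}$$

We pay for the last term with a logarithmic potential, in the spirit of Burnashev (1976):

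$$\Phi(p)=-\sum_y\ln\Big(1-\frac{p(y)}{1+\eta}\Big).$$

By convexity, $0\le\Phi\le\ln(2/\eta)$.

Let $p'$ be the next posterior, and put $z_y=(p'(y)-p(y))/(1+\eta-p(y))$. Then $z_y<1$ and $\mathbb Ez_y=0$, so

$$\mathbb E\Phi(p')-\Phi(p)=\sum_y\mathbb E\big[-\ln(1-z_y)-z_y\big]\ge\frac14\sum_y\mathbb E\min\{z_y^2,1\}.$$

Let $y$ be the mode and $o$ any outcome of positive probability. Bayes' rule gives

$$|p'(y)-u|=u\,\frac{|\mathbb P(o\mid y)-\mathbb P(o)|}{\mathbb P(o)}\ge u\lambda\,p\big(T\ne T(y)\big)\ge u\lambda\big(\tfrac12-b\big).$$

Since $u<\gamma$, we have $1+\eta-u\le2(1-u)$. By (5), $|z_y|\ge u\lambda/20$. Hence

$$\mathbb E\Phi(p')-\Phi(p)\ge\frac{\lambda^2u^2}{1600}\ge\frac{\kappa u^2}{1600}. \tag{7}$$

**Summing over iterations.** Let $p_t$ be the posterior after $t$ tests, $\tau'=\min\{\tau,B\}$, and $C_2=12800\,C_1^2$. By (6) and (7), the process $H(p_t)-C_2\Phi(p_t)$ decreases in conditional expectation by at least $\kappa(1-8\delta^2)$ at each step before $\tau'$.

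We have $(1-8\delta^2)^{-1}\le1+1/\Lambda$, $H(p_t)\le\log n\le\Lambda$ and $\log(1/\eta)\ge1$. So there is a constant $C_3\ge1$ such that, after any history of length $t\le\tau'$,

$$\mathbb E[\tau'-t\mid\text{history}]\ \le\ \frac{H(p_t)+C_2\ln(2/\eta)}{\kappa(1-8\delta^2)}\ \le\ \frac{H(p_t)+C_3\log(1/\eta)}\kappa\ \le\ \frac{C_3\Lambda}\kappa. \tag{8}$$

Apply Markov's inequality to consecutive periods of $\lceil2C_3\Lambda/\kappa\rceil$ steps. Each period is survived with conditional probability at most $\frac12$, so

$$\mathbb P(\tau>B)\le\mathbb P(\tau'=B)\le2\cdot2^{-\sqrt\Lambda/(3C_3)}.$$

Since $\tau\le m$, it follows that $\mathbb E\tau\le\mathbb E\tau'+m\,\mathbb P(\tau>B)\le\mathbb E\tau'+O(1/\kappa)$. Together with (8) at $t=0$, this proves the bound on $\mathbb E\tau$.

**Exhausting the tests.** InfoMax ends below confidence $\gamma$ only if the posterior given all the tests has mode probability below $\gamma$. By Markov's inequality, this has probability at most $P_e/\eta$, where $P_e$ is the Bayes error given all the tests.

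Any two states differ on at least $8B$ tests. The Bhattacharyya bound and a union bound give

$$P_e\le n(1-\lambda^2)^{4B}\le ne^{-4\Lambda}\le n(\eta/n)^4 .$$

Hence $P_e/\eta\le(\eta/n)^3$. If $\alpha=0$, then $P_e=0$. ∎

### A.4. Proof of Proposition 5.2

Let

$$\theta=\tfrac14\sqrt{(\log n)/m},\qquad w=\lceil(\tfrac12+\theta)m\rceil,\qquad \ell=\lfloor\tfrac1{16}\log n\rfloor.$$

Then $\theta\le\frac14$ and $\ell\le\theta m/4$. Let $A$ be the set of states on which exactly $w$ tests are true. By (1), each state lies in $A$ independently with probability

$$\binom mw2^{-m}\ge\frac{2^{-m(1-h(w/m))}}{m+1}\ge n^{-1/4-o(1)}.$$

Condition on a state lying in $A$, and on its values under fewer than $\ell$ tests. For large $n$, any other test is then true on this state with probability in

$$\Big[\frac{w-\ell}m,\ \frac w{m-\ell}\Big]\subseteq\Big[\frac12+\frac{3\theta}4,\ \frac78\Big].$$

Fix a pattern of outcomes on at most $\ell$ tests. The number of states in $A$ that match it is binomial, with mean at least $8^{-\ell}n^{3/4-o(1)}\ge n^{9/16-o(1)}$. There are at most $3^m$ patterns. By Chernoff's inequality, with probability $1-o(1)$ all these counts are within a factor $1\pm n^{-1/8}$ of their means.

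On this event, let $Y$ be uniform on $A$. No strategy identifies $Y$ within $\ell$ tests, and each of its first $\ell$ tests has bias at least $\theta/2$. By (1), each of these yields at most $1-\theta^2/2$ bits. Every later test yields at most one bit. The chain rule gives

$$\log|A|\le\mathbb E[\tau]-\ell\theta^2/2,$$

and $\ell\theta^2/2=\Omega(\log^2n/m)$. ∎
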